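\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rIm}{\operatorname{Im}}
\newcommand{\ba}{\mathbf a}
\newcommand{\bx}{\mathbf x}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\ii}{\mathrm i}
\newcommand{\vt}{\vartheta}
\newcommand{\Fit}{\operatorname{Fit}}

\title{Asymptotically Exact Confidence Balls for Covariance Matrices in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

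\begin{abstract}
From $N$ Gaussian observations we construct an operator-norm ball, centred at the sample covariance matrix, whose coverage probability tends to $1-\alpha$ uniformly over all dimensions and all population covariance matrices. Its radius matches the error on the scale of the error's own fluctuations. Estimating the law of the error cannot achieve this, because that law is in general not estimable when the dimension is comparable to $N$. We show that its conditional law, given a suitable fraction of the sample, is.
\end{abstract}

\tableofcontents

\section{Introduction}

Perturbation bounds for eigenvalues, principal components and quadratic forms are usually expressed through the operator norm of the error of the sample covariance matrix. To turn them into confidence statements, one has to calibrate this norm from the data. Let
\begin{equation}
S_k=\sum_{j\le k}\bx_j\bx_j^\top,\qquad \hS=\frac{S_N}{N},\qquad H=\hS-\Sigma,\qquad T=\|H\|,
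\end{equation}
and let $r=r(\Sigma)=\tr\Sigma/\|\Sigma\|$ be the effective rank. For a fixed $\alpha\in(0,1)$ we seek a radius $\hat\rho$ with $\Pp(T\le\hat\rho)\to1-\alpha$. We make two assumptions.
\begin{itemize}
\item[] {\bf Assumption (A1).} The vectors $\bx_1,\dots,\bx_N\in\R^M$ are independent with law $\mathcal N(0,\Sigma)$.
\item[] {\bf Assumption (A2).} $N\to\infty$, while $M$ and $\Sigma\ne0$ depend on $N$ in an arbitrary way.
\end{itemize}
In particular, nothing is assumed about $M/N$, the effective rank, or the number and separation of spikes.

Our starting point is the paper of Jing, Li, Xie, Zhang and Zhou \cite{JLXZZ}. For $\log M\asymp\log N$, they obtain the global spectral law of the centred matrix $H$. They also use a local law outside the spectrum to bound the error of the spike estimator of Bai and Ding \cite{BD}. We connect these two subjects: the inversion behind that estimator, applied to suitably transformed data, calibrates the norm of $H$.

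For known $\Sigma$, the order of $T$ was found by Koltchinskii and Lounici \cite{KL} and its leading term by Han \cite{Han}; see also \cite{Sto}. Zhang, Jiang and Yao \cite{ZJY} showed that, under regularity conditions with $M\gtrsim N$, the law of $T$ is asymptotically that of the Gaussian case. Their simulation takes $\Sigma$ as an input. For unknown $\Sigma$, bootstrap approximations of the law of $T$ have been justified when $M$ or $r$ is below a small power of $N$ \cite{HXZ,Gie}, or when the eigenvalues decay at a summable polynomial rate \cite{LEM,Lop}. Resampling methods for $M\asymp N$ have been developed for other targets, such as linear spectral statistics \cite{LBA} and the spectral edge of $\hS$ \cite{DHX}. Our results are as follows.

\begin{itemize}
\item[] {\bf Exact confidence balls.} We construct a randomized radius whose coverage tends to $1-\alpha$ uniformly over all $M$ and $\Sigma$. It also satisfies $\alpha\,\Pp(\hat\rho>t)\le\Pp(T>t)+o(1)$ uniformly in $t$, so coverage is not obtained by inflating the ball (Theorem \ref{thm:main}).

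\item[] {\bf The conditional law of the error.} A single spike can make the law of $T$ impossible to estimate (Section \ref{sec:app}). We avoid this obstruction by conditioning on the first $N-n$ observations. For $t>\|S_{N-n}\|/N$, the observable vectors $\mathbf y_j=(t-S_{N-n}/N)^{-1/2}\bx_j$, $j>N-n$, form a conditionally Gaussian sample with some covariance $\Sigma_t$, and
\[
\lambda_{\max}(H)\le t\iff \sum_{j>N-n}\mathbf y_j\mathbf y_j^\top\le N(I+\Sigma_t).
\]
The conditional probability of this event is governed by the function $\theta\mapsto\tr(\Sigma_t^{-1}-\theta)^{-1}$ near a single point. If that point is close to zero, the $\mathbf y_j$ determine the function accurately enough, whatever $\Sigma_t$ is. We prove that the point moves linearly with $n$, so it can be placed next to zero. This makes the conditional law of $T$ estimable (Theorem \ref{thm:cond}). In very high dimensions the realized value of $T$ can itself be estimated, with an error smaller than its fluctuations (Theorem \ref{thm:pred}).

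\item[] {\bf Local and edge laws as tools.} The population $\Sigma_t$ is random and need not have a regular edge. The local laws of \cite{KY,JLXZZ} and the edge limits of \cite{LS,BV} therefore do not apply to it. We prove the versions that we need for arbitrary Gaussian populations.
\end{itemize}

Section \ref{sec:main} gives the construction and the main results. Sections \ref{sec:local} and \ref{sec:edge} contain the local and edge laws. The main results are proved in Sections \ref{sec:cond} and \ref{sec:final}. Section \ref{sec:app} discusses the spiked model.

\section{Confidence balls}\label{sec:main}

\subsection{Notation and basic tools}

Limits are proved along arbitrary sequences of parameters. They are therefore uniform, and we may pass to subsequences. An event holds \emph{with high probability} (w.h.p.) if it fails with probability $O(N^{-D})$ for every $D$. We write $A\prec B$ or $A=O_\prec(B)$ if $|A|\le N^\epsilon B$ w.h.p.\ for every $\epsilon>0$.

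Our procedure uses only the inner products of the observations. We may thus take $\Sigma=\operatorname{diag}(\sigma_1\ge\dots\ge\sigma_M>0)$ and $(\bx_1,\dots,\bx_N)=\Sigma^{1/2}Z$, with $Z$ standard Gaussian. Put $T_\pm=\lambda_{\max}(\pm H)$.

We describe a population by its inverse eigenvalues. For a finite vector $\ba=(a_i)$ of positive numbers and independent standard Gaussian $z_i\in\R^n$, let
\[
K_n(\ba)=\sum_i\frac{z_iz_i^\top}{a_i},\quad \lambda_n(\ba)=\|K_n(\ba)\|,\quad p_k(\theta)=\sum_i\frac1{(a_i-\theta)^k},\quad R(\theta)=\frac n\theta+p_1(\theta).
\]
The function $R$ is strictly convex on $(0,\min_i a_i)$. Its minimizer $\vt=\vt_n(\ba)$ solves $\vt^2p_2(\vt)=n$. Set
\[
E=E_n(\ba)=R(\vt),\qquad \gamma=\big(p_3(\vt)+n/\vt^3\big)^{1/3},\qquad \xi=\frac{\lambda_n(\ba)-E}{\gamma}.
\]
The deterministic quantities make sense for real $n>0$. From $p_3\le p_2^{3/2}$ and differentiation,
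\begin{equation}\label{eq:basic}
n^{1/3}\le\vt\gamma\le2\sqrt n\ \ (n\ge1),\quad
\partial_yE_n(\ba+y)=-\frac n{\vt^2},\quad 0\le\partial_y\vt_n(\ba+y)\le1,\quad \partial_nE_n=\frac1{\vt}.
\end{equation}
Moreover, $\vt_n$ increases with $n$ and $\vt_n/\sqrt n=p_2(\vt_n)^{-1/2}$ decreases.

For a symmetric $n\times n$ matrix $K$ and $\theta>0$, let $u(\theta)>\lambda_{\max}(K)$ solve $\tr(u-K)^{-1}=\theta$, and put
\begin{equation}\label{eq:phat}
\hat p(\theta)=u(\theta)-n/\theta .
\end{equation}
This inversion of the Stieltjes transform underlies the estimator of \cite{BD}. By Cauchy--Schwarz, $\hat p$ is nondecreasing.

Now take $\ba_\Sigma=(1/\sigma_i)$. The ratio $\theta p_2/p_1$ increases from $0$. Hence there is a unique $\kappa\in(0,1)$ such that $\theta_*=\vt_{N\kappa^2}(\ba_\Sigma)$ satisfies $\theta_*p_2(\theta_*)=(1-\kappa)p_1(\theta_*)$. With $\beta_i=\theta_*\sigma_i/(1-\theta_*\sigma_i)$ and $t_*=\kappa/((1-\kappa)\theta_*)$, substitution gives
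\begin{equation}\label{eq:star}
\sum_i\beta_i^2=N\kappa^2,\quad \sum_i\beta_i=\frac{N\kappa^2}{1-\kappa},\quad
\vt_N(1+t_*\ba_\Sigma)=\frac1{1-\kappa},\quad E_N(1+t_*\ba_\Sigma)=N .
\end{equation}
The number $t_*$ will be the typical size of $T$, and $\kappa$ essentially the fraction of the sample on which we condition.

The identity $\beta_i=\theta_*\sigma_i(1+\beta_i)$ gives $\sum\beta_i\le r+(r\sum\beta_i^2)^{1/2}$, and so $\sum\beta_i\le3r$. Also $\beta_1\ge1-\kappa$, so $\sum\beta_i\ge\theta_*\tr\Sigma\ge(1-\kappa)r/2$. Therefore
\begin{equation}\label{eq:kappa}
\tfrac12(1-\kappa)^2r\le N\kappa^2\le3(1-\kappa)r .
\end{equation}

We use the following known facts.
\begin{itemize}
\item[(T1)] A nonzero Gaussian polynomial $q$ of degree at most two satisfies $\|q\|_m\le Cm\|q\|_2$ for $m\ge2$, and $\Pp(|q|\le\eta\|q\|_2)\le C\sqrt\eta$ \cite{CW}.

\item[(T2)] Let $\mathcal D(V)=\langle V,Z\rangle-\operatorname{div}V$. For locally Lipschitz $f$ and $V$ with derivatives of polynomial growth, $\E f\mathcal D(V)=\E\langle\nabla f,V\rangle$ and $\E\mathcal D(V)^2\le\E|V|^2+\E\|\nabla V\|_F^2$ \cite[Section 1.3]{Nua}.

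\item[(T3)] (Gordon \cite{Gor}; see \cite[Theorem 2.1]{Han}.) Let $a$ and $b$ be continuous vector-valued maps on compact sets $I$ and $J$, and let $\psi$ be continuous on $I\times J$. For a standard Gaussian matrix $Z$ and independent standard Gaussian vectors $g,g'$,
\[
\Pp\big(\min_I\max_J\{a^\top Zb+\psi\}\le c\big)\le2\,\Pp\big(\min_I\max_J\{|b|\,g^\top a+|a|\,g'^\top b+\psi\}\le c\big).
\]

\item[(T4)] Let $\|\Sigma\|=1$ and $\Delta=\sup_{|v|=1}|(v^\top\hS v)^{1/2}-(v^\top\Sigma v)^{1/2}|$. For $x\ge1$, we have $\Delta\le C\sqrt{(r+x)/N}$ with probability at least $1-2e^{-x}$ \cite{LMPV}. If $r\le N$, then $\E T\asymp\sqrt{r/N}$, and for $1\le x\le N$ we have $|T-\E T|\le C\sqrt{x/N}$ with probability at least $1-e^{-x}$ \cite{KL}.

\item[(T5)] If $\ba$ has $M$ equal entries and $\min(M,n)\to\infty$, then $\xi$ converges to the Tracy--Widom law, which is continuous \cite{RRV}.
\end{itemize}

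\subsection{Construction of the radius}

Let $U_1,U_2$ be uniform on $[0,1]$, independent of each other and of the data. Put
\[
\chi=0.45+0.01\,U_1,\qquad \delta=N^{-0.01},\qquad N'=N-\lceil N^{3/4}\rceil,\qquad \hat w=\frac{\|S_N\|-\|S_{N'}\|}{N-N'} .
\]
We use the first of the following three rules that applies.

\medskip\noindent
{\bf Rule I: $r(\hS)\le N^{1-\chi}$.} Let $\hat\rho$ be the $(1-\alpha)$-quantile of the law of $T$ under the population $\hS$.

\medskip\noindent
{\bf Rule II: $\hat w>N^{-\chi}\|\hS\|$.} Compute the pilot value
\[
\hat t=\min_{\sqrt N\le k\le N}\frac{\|S_k\|}{2\sqrt{Nk}-k},
\]
let $\hat k$ be a minimizer, and put $\hat\kappa=(\hat k/N)^{1/2}$. Define the split and a grid by
\begin{gather*}
n=\min\big\{N,\lceil N(1-\hat\kappa)(1+\delta+\delta U_2)\rceil\big\},\\
\mathcal T=\big\{t\in(1+N^{-3})^{\mathbb Z}:\ |t/\hat t-1|\le N^{-0.49}(1-\hat\kappa)/\hat\kappa\big\}.
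\end{gather*}
For each $t\in\mathcal T$, compute the function \eqref{eq:phat} from the $n\times n$ matrix
\[
K(t)=\big(\bx_i^\top(t-S_{N-n}/N)^{-1}\bx_j\big)_{i,j>N-n}.
\]
Call a positive vector $\ba$, of any length, \emph{admissible} if $\theta_\ba:=\vt_n(1+\ba)-1>n^{-1/4}$. For such a vector let
\[
\Fit(\ba)=\sup_{n^{-1/4}/2\le\theta\le\theta_\ba}\frac{|\hat p(\theta)-p_1(\theta)|}{(n+p_3(\theta))^{1/3}} .
\]
Choose an admissible $\hat\ba$ with $\Fit(\hat\ba)\le\inf\Fit+1/N$. By continuity it can be taken rational, which makes the choice measurable. Finally set
\[
\widehat F(t)=\Pp\big(\lambda_n(1+\ba)\le N\big)\big|_{\ba=\hat\ba},\qquad
\hat\rho=\min\{t\in\mathcal T:\widehat F(t)\ge1-\alpha\}.
\]
If some step is undefined, set $\hat\rho=\hat t$.

\medskip\noindent
{\bf Rule III: otherwise.} Let $\widehat T=\|\hS\|-\hat w^2/\|\hS\|$ and $\hat\rho=\widehat T+N^{-0.68}\hat w\,(U_2-\alpha)$.

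\subsection{Main result}

Assumptions (A1)--(A2) are in force throughout.

\begin{theorem}[Exact confidence balls]\label{thm:main}
For every $\alpha\in(0,1)$, as $N\to\infty$,
\begin{gather}
\sup_{M,\Sigma}\big|\Pp(\|\hS-\Sigma\|\le\hat\rho)-(1-\alpha)\big|\to0,\label{eq:cover}\\
\sup_{M,\Sigma}\ \sup_t\ \big[\alpha\,\Pp(\hat\rho>t)-\Pp(\|\hS-\Sigma\|>t)\big]_+\to0.\label{eq:size}
\end{gather}
\end{theorem}

\begin{remark}
A coin toss between the radii $0$ and $\infty$ satisfies \eqref{eq:cover}, so the content lies in having both properties. By \eqref{eq:size}, the radius exceeds the unknown $(1-\eta)$-quantile of $T$ with probability at most $\eta/\alpha+o(1)$. For instance, if $T$ is within $O_P(N^{-2/3})$ of a constant, then $\hat\rho\le T+O_P(N^{-2/3})$.
\end{remark}

\begin{theorem}[Conditional law]\label{thm:cond}
Suppose that $r\ge N^{0.54}$ and $1-\kappa\ge N^{-0.46}$. Run Rule II with a deterministic split $n=\min\{N,\lceil N(1-\kappa)(1+\delta')\rceil\}$, where $\delta\le\delta'\le2\delta$. Let $F(t)=\Pp(T\le t\mid\bx_1,\dots,\bx_{N-n})$. Then, in probability,
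\[
\max_{t\in\mathcal T}|\widehat F(t)-F(t)|\to0\qquad\text{and}\qquad F(\hat\rho)\to1-\alpha .
\]
\end{theorem}

By \eqref{eq:kappa}, this covers every $\Sigma$ with $N^{0.54}\le r\le N^{1.45}$.

\begin{theorem}[The realized error]\label{thm:pred}
Suppose that $1-\kappa\le N^{-0.45}$, and let $w=1/\vt_N(\ba_\Sigma)$. Then $T-\widehat T\prec N^{-0.7}w$. On the other hand, $\Pp(T\in I_N)\to0$ for all deterministic intervals $I_N$ of length $o(N^{-2/3}w)$.
\end{theorem}

\begin{remark}
Fitting a population spectrum to the Mar\v cenko--Pastur equation goes back to \cite{EK}, and on the real line to \cite{Li}. Simulation from a fitted spectrum is the idea of \cite{LBA}. The population version of the pilot $\hat t$ is a dual form of the variational formula in \cite{Han}. The conditioning was suggested by the Gaussian decomposition used in data fission \cite{LDWR}. We do not obtain a rate in \eqref{eq:cover}, optimize the exponents, or study the computational cost of the fit.
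\end{remark}

\section{Local law outside the spectrum}\label{sec:local}

Let $K=K_n(\ba)$ with $n\ge2$. For $0<\theta<\vt$ put
\[
s=-R'(\theta)=\frac n{\theta^2}-p_2,\qquad \tau=p_3+\frac{p_2}\theta,\qquad \varepsilon=\tau s^{-3/2}.
\]
The function $\theta^3\tau$ is increasing, and
\begin{equation}\label{eq:s}
(\theta^2s)'=-2\theta^2\tau,\qquad R''=2(\tau+s/\theta).
\end{equation}
Hence $\varepsilon$ is increasing in $\theta$.

\begin{theorem}\label{thm:local}
For all integers $m\ge1$ and all $x>0$, with probability at least $1-C_m(\varepsilon^m+x^{-m})$,
\[
|u(\theta)-R(\theta)|=|\hat p(\theta)-p_1(\theta)|\le x\,\tau^{1/2}s^{-1/4}\qquad\text{and}\qquad \tr(u(\theta)-K)^{-2}\le4/s .
\]
\end{theorem}

\begin{proof}
We may assume $\varepsilon\le1$. Write $b_i=1/(a_i-\theta)$, $G=(u-K)^{-1}$ and $h=\|G\|_F$. Let $G_k$ denote the eigenvalues of $G$.

\medskip\noindent{\bf Step 1. The influence of one summand.}
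We use the barrier argument of \cite{BSS,SV}. Let $K_0$ be a fixed symmetric matrix, $z$ a standard Gaussian vector, $a>\theta$ and $b=1/(a-\theta)$. Let $D$ be the increase of $u(\theta)$ when $zz^\top/a$ is added to $K_0$, and let $u_0$ be its initial value.

For $x\ge1$ put $G_0=(u_0+xb-K_0)^{-1}$ and $h_0=\|G_0\|_F$. Then $\tr G_0\le\theta-xbh_0^2$. Write $z^\top G_0z=\tr G_0+h_0q_1$ and $z^\top G_0^2z=h_0^2q_2$. If $q_1^2\le2x$ and $q_2\le x/2$, then
\[
a-z^\top G_0z\ge\frac1b+xbh_0^2-h_0q_1\ge\frac1{2b},\qquad
\tr G_0+\frac{z^\top G_0^2z}{a-z^\top G_0z}\le\theta .
\]
By the Sherman--Morrison formula this gives $D\le xb$. Thus $\|D\|_m\le C_mb$ by (T1).

The map $K\mapsto u(\theta)$ is increasing. It is also convex, because $\tr(v-K)^{-1}$ is jointly convex on $\{v>K\}$. Its derivative with respect to $1/a_i$ is $z_i^\top G^2z_i/h^2$. Bound this derivative by the difference quotient in which $a_i$ is lowered to $\theta+1/(2b_i)$, and apply the preceding estimate to $K_0=K-z_iz_i^\top/a_i$. This gives $\|z_i^\top G^2z_i/(a_ih^2)\|_m\le C_ma_ib_i^2$. Since $\sum a_ib_i^3=\theta\tau$,
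\begin{equation}\label{eq:overlap}
\mathcal O:=\sum_i\frac{b_i}{a_i}z_i^\top G^2z_i=\theta\tau h^2\,\Omega,\qquad\text{where }\|\Omega\|_m\le C_m .
\end{equation}

\medskip\noindent{\bf Step 2. Moment bounds.}
Apply (T2) to the field $V=(b_iGz_i)_i$. We have $\tr G=\theta$, $\tr KG=\theta u-n$ and $\nabla_{z_i}u=2G^2z_i/(a_ih^2)$. Therefore
\[
\mathcal D(V)=\theta(u-R)-\sum_i\frac{b_i}{a_i}z_i^\top\Big(G^2-\frac{2G^4}{h^2}\Big)z_i ,
\]
and the last sum is at most $\mathcal O$ in modulus. If $f$ is a symmetric function of the eigenvalues of $K$ with $|\partial_kf|\le\bar fG_k$, then $|\langle\nabla f,V\rangle|\le2\bar f\mathcal O$. With $W=(u-R)/\sqrt s$ and $\omega=h\sqrt s$, we get from \eqref{eq:overlap}
\[
|\E fW|\le\varepsilon\,\E\big[(|f|+2\bar f)\,\omega^2\Omega\big].
\]
The derivatives of $W$ and $\omega$ satisfy
\[
0\le\partial_kW=\frac{G_k^2}{h^2\sqrt s}\le\frac{G_k}\omega,\qquad
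|\partial_k\log\omega|=\Big|\frac{G_k^3}{h^2}-\frac{G_k^2\tr G^3}{h^4}\Big|\le G_k .
\]
Let $\varphi$ be a smooth cutoff equal to $1$ on $[0,2]$ and $0$ on $[3,\infty)$. For even $m$ take $f=\varphi(\omega)^mW^{m-1}$. By H\"older's inequality, $A=\|\varphi(\omega)W\|_m$ satisfies $A^m\le C_m\varepsilon(A^{m-1}+A^{m-2})$. Hence
\begin{equation}\label{eq:moment}
\|\varphi(\omega)W\|_m\le C_m\sqrt\varepsilon .
\end{equation}

\medskip\noindent{\bf Step 3. Removal of the cutoff.}
It remains to show that $\Pp(\omega>2)\le C_m\varepsilon^m$. Let the argument of all quantities vary over $(0,\theta]$. Then $\omega(0+)=1$, and
\[
u'=-h^{-2},\qquad 0\le h'=\frac{\tr G^3}{h^3}\le1,\qquad 0\le(s^{-1/2})'=\varepsilon+(\theta^2s)^{-1/2}\le2 .
\]
The last bound uses $\theta^2s\ge1$. Indeed, either $\theta^2s\ge n/2$, or $\theta^3\tau\ge n/2$ and $\theta^2s\ge(\theta^3\tau)^{2/3}$.

Suppose that $\omega$ first reaches $2$ at $\theta_1\le\theta$, and let $s_1=s(\theta_1)$. On $[\theta_1-0.2s_1^{-1/2},\theta_1]$ we have $1.8\le\omega\le2$ and $s_1\le s\le3s_1$. There $(u-R)'=s(1-\omega^{-2})\ge s_1/2$, so $|W|\ge c$ on half of this interval. Consequently $\int_0^\theta\sqrt s\,|\varphi(\omega)W|^{2m+2}\ge c_m$.

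By \eqref{eq:moment} and the monotonicity of $\varepsilon$, this integral has expectation at most $C_m\varepsilon(\theta)^{m-1}\int_0^\theta\sqrt s\,\varepsilon^2$. By \eqref{eq:s},
\[
\int_0^\theta\sqrt s\,\varepsilon^2=\frac13\int_0^\theta(y^3\tau)\;\mathrm d\big[(y^2s)^{-3/2}\big]\le\frac{\varepsilon(\theta)}3 .
\]
Markov's inequality completes the proof.
\end{proof}

\section{Edge laws}\label{sec:edge}

\subsection{Edge laws for arbitrary populations}

\begin{lemma}[Rigidity]\label{lem:rigid}
For $C\le L\le n^{1/10}$ and every $D$, we have $\Pp(|\xi|>CL^5)\le C_DL^{-D}$.
\end{lemma}

\begin{lemma}[Slope]\label{lem:slope}
Let $\sqrt N\le n\le N$ and $\vt=\vt_n(\ba)$. Let $f(y)=\lambda_n(\ba+y)$, with the same vectors $z_i$ for all $y$. Then $f(0)=E+O_\prec(\sqrt n/\vt)$. Uniformly for $|y|\le n^{-1/4}\vt$, every subgradient of $f$ at $y$ equals $-n\vt^{-2}(1+O_\prec(n^{-1/4}))$.
\end{lemma}

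\begin{theorem}\label{thm:edge}
Let $n\to\infty$, and let $\ba$ and $\tilde\ba$ depend on $n$. Tildes mark the quantities attached to $\tilde\ba$.
\begin{itemize}
\item[(i)] If $\eta_n\to0$, then $\sup_x\Pp(|\xi-x|\le\eta_n)\to0$.
\item[(ii)] Let $\vt\le\tilde\vt$ and $\bar\gamma^3=\gamma^3+\tilde p_3(\vt)$. If $p_1-\tilde p_1=o(\bar\gamma)$ uniformly on $[\vt-1/\bar\gamma,\vt]$, then
\[
\sup_x|\Pp(\lambda_n(\ba)\le x)-\Pp(\lambda_n(\tilde\ba)\le x)|\to0 .
\]
\end{itemize}
\end{theorem}

\subsection{Proofs of Lemmas \ref{lem:rigid} and \ref{lem:slope}}

The variable $\xi$ does not change when $\ba$ is rescaled. Normalize so that $\gamma=1$. Then $\vt\ge n^{1/3}$. The numbers $c_i=1/(a_i-\vt)$, listed in decreasing order, satisfy $\sum c_i^2=n/\vt^2$ and $\sum c_i^3+n/\vt^3=1$. Put
\begin{equation}\label{eq:X}
X=K-E=-\frac n\vt+\sum_i\Big(\frac{c_i}{1+\vt c_i}z_iz_i^\top-c_i\Big),\qquad Y(\zeta)=\tr(\zeta-X)^{-1}-\vt .
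\end{equation}
Thus $\xi=\lambda_{\max}(X)$.

\begin{proof}[Proof of Lemma \ref{lem:rigid}]
For $0\le y\le5L$,
\[
\tfrac12R''(\vt-y)=\sum_i\frac{c_i^3}{(1+yc_i)^3}+\frac n{(\vt-y)^3}\in[(1+y)^{-3},2].
\]
For $\theta=\vt-y$ with $L\le y\le5L$, this gives $3/4\le s\le20L$ and $0\le R-E\le50L^2$. Integrating \eqref{eq:s} gives $s\ge y\tau$, so $\varepsilon\le2/L$.

Let $g^3=R''(\vt-L)/2$ and $\theta_j=\vt-L-j/g$ for $0\le j\le3$. These points lie in the range just considered, and $\tau\le2g^3$ there. Apply Theorem \ref{thm:local} with $x=L^{1/12}$. Outside an event of probability $C_DL^{-D}$,
\[
|u(\theta_j)-R(\theta_j)|\le CL^{-1/12}g\quad(0\le j\le3),\qquad h(\theta_0)^2\le6 .
\]
By convexity, $|u'|\le CL$ on $[\theta_2,\theta_0]$. Since $1/(a_i-\theta_0)\le g$, we have $R''\ge2g^3/27$ on this interval. A comparison of second differences shows that $u''\ge cg^3$ at some point of it. But $u''=2\tr G^3/h^6\le2\|G\|u'^2$. At that point, therefore, $0<u-\lambda_n(\ba)=1/\|G\|\le CL^5$. Since $|u-E|\le CL^2$, the lemma follows.
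\end{proof}

On the same event, the real point $\zeta=u(\theta_0)-E$ satisfies $|\zeta|\le CL^2$, $Y(\zeta)=-L$ and $c/L\le\tr(\zeta-X)^{-2}\le6$. Comparing the resolvents at $\zeta$ and at $\ii$, we find that
\begin{equation}\label{eq:tight}
|Y(\ii)|\quad\text{and}\quad1/|\rIm Y(\ii)|\quad\text{are tight.}
\end{equation}
This remains true if a bounded number of summands in \eqref{eq:X} are deleted, or have their $c_i$ changed by $o(1)$. Indeed, for fixed $L$ we still have $1/2\le s\le O(1)$, $\varepsilon\le C/L+o(1)$ and $R-E=O(1)$ at the points $\theta_j$, so the same argument applies.

\begin{proof}[Proof of Lemma \ref{lem:slope}]
By Lemma \ref{lem:rigid} and \eqref{eq:basic}, $f(y)=E_n(\ba+y)+O_\prec(\sqrt n/\vt)$ at $y=0$, $\pm n^{-1/4}\vt$ and $\pm2n^{-1/4}\vt$. Between these points the derivative of $E_n(\ba+y)$ is $-n\vt^{-2}(1+O(n^{-1/4}))$. The function $f$ is convex, so its subgradients on the middle interval lie between the two outer difference quotients.
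\end{proof}

\subsection{Proof of Theorem \ref{thm:edge}}

We apply Trotter's operator method \cite{Tro} to the sum \eqref{eq:X}. Let $\mathcal A$ be the class of functions
\[
f(X)=\psi\big(Y(\ii),Y'(\ii),\dots,Y^{(m)}(\ii)\big),
\]
where $m$ is arbitrary and $\psi$ is smooth and vanishes when its first argument is large. A bound on $Y$ at one point of the upper half-plane gives bounds on $Y$, its derivatives and $\|(\zeta-X)^{-1}\|_F$ on compact subsets of that half-plane. For $0\le c\le2$ define
\[
P_cf(X)=\E f\Big(X+\frac c{1+\vt c}zz^\top-c\Big).
\]
These operators are commuting contractions for the supremum norm. Error terms in Steps 1 and 2 are in this norm. Their constants depend on $\psi$, but not on $n$ or $\vt$.

\medskip\noindent{\bf Step 1. Expansion of one summand.}
We claim that there are $L_2f,L_3f\in\mathcal A$ with
\begin{equation}\label{eq:one}
P_cf=f+c^2L_2f+c^3L_3f+O(c^4).
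\end{equation}
Let $q(\zeta)=z^\top(\zeta-X)^{-1}z-\vt$. By the Sherman--Morrison formula, adding the summand changes $Y$ to
\begin{equation}\label{eq:update}
Y_c(\zeta)=Y(\zeta+c)-\frac{c\,q'(\zeta+c)}{1-c\,q(\zeta+c)} .
\end{equation}
The fraction is at most $1/\rIm\zeta$ in modulus. So $P_cf$ and $f$ vanish unless $|Y(\ii)|\le C$.

When $|Y(\ii)|\le C$, the supremum $q^*$ of $|q|$ on a fixed compact neighbourhood of $\ii+[0,2]$ has bounded moments, by (T1) and Cauchy's formula. The event $cq^*>1/2$ contributes $O(c^4)$. On its complement we expand to third order in $c$, with a remainder bounded by $c^4$ times a polynomial in $q^*$. The linear term has mean zero, because $\E q'=Y'$.

The other coefficients are derivatives of $\psi$ multiplied by polynomials in $Y^{(j)}(\ii)$, $q^{(j)}(\ii)$ and their conjugates. We have $\E q^{(j)}=Y^{(j)}$. The higher joint cumulants are multiples of $\tr(\ii-X)^{-k}(-\ii-X)^{-l}$ with $k+l\ge2$. By partial fractions, these are linear combinations of the $Y^{(j)}(\ii)$ and their conjugates, in which $\vt$ cancels. This proves \eqref{eq:one}.

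For fixed $n$, the central limit theorem shows that $(P_{\sqrt{v/j}})^j$ converges as $j\to\infty$ to a Gaussian convolution semigroup $Q_v$. Applying \eqref{eq:one} to $f$ and $L_2f$ gives $Q_vf=f+vL_2f+O(v^2)$. Hence $(P_c-Q_{c^2})f=c^3L_3f+O(c^4)$. For a finite family $(c_i)$ with $v_k=\sum c_i^k$, telescoping gives
\begin{equation}\label{eq:block}
\prod_iP_{c_i}f=Q_{v_2}f+O(v_3),\qquad
\prod_iP_{c_i}f=Q_{v_2}(f+v_3L_3f)+O(v_4+v_3^2).
\end{equation}
The second formula uses the first one for $L_3f$.

\medskip\noindent{\bf Step 2. Comparison of two populations.}
Suppose that $\gamma=1$, $\tilde\vt=\vt$, and
\begin{equation}\label{eq:power}
\sum_ic_i^k-\sum_i\tilde c_i^k\to0\qquad\text{for every }k\ge3 .
\end{equation}
We claim that $\xi$ and $\tilde\xi$ have the same limit laws along subsequences.

Pad both sequences with zeros. Along a subsequence they converge coordinatewise. Their limits have equal power sums for all $k\ge4$, and so coincide. Hence $c_i-\tilde c_i\to0$ for each $i$. Also $\sum c_i^2=\sum\tilde c_i^2$.

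Fix $f\in\mathcal A$ and a small $\eta>0$. Choose a fixed $k$ such that $c_i,\tilde c_i\le\eta^2$ for $i>k$. Replace $c_i$ by $\tilde c_i$ for $i\le k$, one index at a time. By the remark after \eqref{eq:tight} and by (T1), the function $q$ in \eqref{eq:update} has $|q|$ and $1/|\rIm q|$ tight on compact sets. So $Y_c$ is Lipschitz in $c$ with a tight constant, and these replacements change $\E f$ by $o(1)$.

Let $v$ be the smaller of $\sum_{i>k}c_i^3$ and $\sum_{i>k}\tilde c_i^3$, and let $m=\lfloor v/(\eta^3+\eta^6)\rfloor$. From each of the two remaining families, form $m$ disjoint blocks with $v_3\in[\eta^3,\eta^3+\eta^6]$. The cubes of the unused entries sum to $O(\eta^3)+o(1)$. Every block has $v_2\ge v_3/\eta^2\ge\eta^2$. By \eqref{eq:block}, on each block
\[
\prod_iP_{c_i}f=Q_{v_2}(f+\eta^3L_3f)+O(\eta^4)=P_\eta Q_{v_2-\eta^2}f+O(\eta^4).
\]
Errors add, since all the operators are commuting contractions. With $\bar v=\sum_{i>k}c_i^2$ we obtain
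\[
\prod_{i>k}P_{c_i}f=P_\eta^mQ_{\bar v-m\eta^2}f+O(\eta)+o(1).
\]
The same formula holds for $(\tilde c_i)$, with $\bar v$ changed by $o(1)$. Letting $\eta\to0$ gives $\E f(X)-\E f(\tilde X)\to0$.

By \eqref{eq:tight}, $Y$ and $\tilde Y$ are tight as analytic functions on the upper half-plane. They thus have the same limit laws. Convergence of $Y$ implies vague convergence of the eigenvalue counting measure of $X$. Since $\xi$ is tight, it converges to the largest atom of the limiting measure. As $\tilde\gamma\to1$, the claim follows.

\medskip\noindent{\bf Step 3. Proof of (i).}
We show that every limit law of $\xi$ is continuous.

Suppose first that $c_1\to0$. Let $\tilde M=\lceil(\sum c_i^2)^3/(\sum c_i^3)^2\rceil$. Since $\sum c_i^2\ge1/4$ by \eqref{eq:basic}, we have $\tilde M\ge1/(4c_1^2)\to\infty$. Take $\tilde M$ equal numbers $\tilde c_i$ with the same sum of squares. Then $\tilde c_i\le c_1$ and \eqref{eq:power} holds. Step 2 and (T5) give the result.

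Suppose now that $c_1$ stays bounded away from zero. Let $X_0=X-z_1z_1^\top/a_1$, and define $q$ from $X_0$ and $z_1$. Fix $x$. Almost surely, $\xi\le x$ holds exactly when $X_0<x$ and $q(x)\le1/c_1$. Condition on $X_0$ with $X_0<x$, and put $G=(x-X_0)^{-1}$ and $h=\|G\|_F$.

If $h\le\eta^{-1/2}$, the event $x-\eta<\xi\le x$ implies $0\le1/c_1-q(x)\le2\eta z_1^\top G^2z_1$. The right side is at most $2\eta^{1/4}h$, except with probability $\eta^{1/4}$. Since $q(x)$ has variance $2h^2$, (T1) bounds the probability of the event by $C\eta^{1/8}$.

If $h>\eta^{-1/2}$, then $q(x)-q(x+1)=z_1^\top G^2(1+G)^{-1}z_1$ has mean at least $h/2$. By (T1) it exceeds $\eta^{-1/4}$, except with probability $C\eta^{1/8}$. On $\{X_0<x\}$ the variable $q(x+1)$ is tight, by \eqref{eq:tight}. So the probability that this case occurs together with $q(x)\le1/c_1$ is small.

Thus $\limsup_n\Pp(x-\eta<\xi\le x)\to0$ as $\eta\to0$, locally uniformly in $x$. This proves (i).

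\medskip\noindent{\bf Step 4. Proof of (ii).}
The function $y\mapsto(p_1-\tilde p_1)(\vt+y/\bar\gamma)/\bar\gamma$ is analytic in the unit disc, and its second derivative is bounded by $2(1-|y|)^{-3}$. It tends to zero on $[-1,0]$. By Vitali's theorem it tends to zero locally uniformly in the disc.

In particular $\tilde p_3(\vt)=p_3(\vt)+o(\bar\gamma^3)$, so $\bar\gamma\asymp\gamma$. Since $R''\asymp\gamma^3$ within distance $c/\gamma$ of $\vt$, we get
\[
\tilde\vt-\vt=o(1/\gamma),\qquad\tilde E-E=o(\gamma),\qquad\tilde p_k(\tilde\vt)-p_k(\vt)=o(\gamma^k)\quad(k\ge3).
\]
Hence $\tilde\gamma/\gamma\to1$. After we normalize $\gamma=1$ and multiply $\tilde\ba$ by $\vt/\tilde\vt\to1$, condition \eqref{eq:power} holds. Steps 2 and 3 give (ii). \qed

\section{Proofs of Theorems \ref{thm:cond} and \ref{thm:pred}}\label{sec:cond}

For $t>0$, conjugation by $\Sigma^{-1/2}$ gives
\begin{equation}\label{eq:reduce}
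T_+\le t\iff ZZ^\top/N\le1+t\Sigma^{-1}\iff\lambda_N(1+t\ba_\Sigma)\le N .
\end{equation}
A population that depends on the spectral parameter in this way also appears in \cite{ZJY}.

\subsection{Location of the error and the pilot estimates}

\begin{lemma}\label{lem:loc}
Let $r/\sqrt N\to\infty$. If $t/t_*-1=o(\kappa)$, then
\begin{equation}\label{eq:loc}
\vt_N(1+t\ba_\Sigma)=\frac{1+O(|t/t_*-1|)}{1-\kappa},\qquad
-\partial_tE_N(1+t\ba_\Sigma)\asymp N(1-\kappa)\theta_* .
\end{equation}
Moreover, $T_+=t_*+O_P(N^{-1/2}/\theta_*)$ and $\Pp(T=T_+)\to1$.
\end{lemma}

\begin{proof}
By \eqref{eq:kappa}, $N\kappa^2/\sqrt N\to\infty$. The first formula follows from \eqref{eq:basic} and \eqref{eq:star}, since $1+t\ba_\Sigma$ equals $t/t_*$ times the shift of $1+t_*\ba_\Sigma$ by $t_*/t-1$. Also $E=N(1+O(|t/t_*-1|))$. Differentiation at the minimizer gives
\[
-t\,\partial_tE=E-N/\vt^2=N\kappa(2-\kappa)(1+o(1)),
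\]
which is the second formula.

At $t=t_*\pm L N^{-1/2}/\theta_*$ we thus have $|E-N|\ge cL\sqrt N(1-\kappa)\ge cL\gamma$. The bound on $T_+$ now follows from \eqref{eq:reduce} and Lemma \ref{lem:rigid}. In particular, $T_+>t:=t_*(1-\kappa/2)$ with probability tending to one.

It remains to show that $\Pp(T_->t)\to0$. Let $x=t\theta_*$, so that $x\ge\kappa+\kappa^2/2$. We may assume $t<\sigma_1$, and then $x<1$. If $T_->t$, there is a unit vector $v$ such that $a=\Sigma^{1/2}v$ satisfies $|a|^2\ge t$ and $|Z^\top a|<\sqrt{N(|a|^2-t)}$. By (T3), it suffices to show that, with probability tending to one,
\[
|g'|\,|a|>|g^\top a|+\sqrt{N(|a|^2-t)}\qquad\text{for all unit $v$ with }|a|^2\ge t .
\]
Let $B=\sum\beta_ig_i^2$. Then $(g^\top a)^2\le B(1/\theta_*-|a|^2)$. By Cauchy--Schwarz, the right side above is at most $|a|\sqrt{(1-x)(B/x+N)}$. By \eqref{eq:star},
\[
(1-x)(B/x+N)\le\frac{1-\kappa}\kappa B+N(1-\kappa-\kappa^2/2)=N-\frac{N\kappa^2}2+O_P(\sqrt N).
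\]
Since $|g'|^2=N+O_P(\sqrt N)$, the proof is complete.
\end{proof}

Under the hypotheses of Theorem \ref{thm:cond}, \eqref{eq:kappa} gives $\kappa\ge cN^{-0.23}$. Also $n\ge N^{0.54}$.

\begin{lemma}\label{lem:pilot}
Under the hypotheses of Theorem \ref{thm:cond},
\[
\hat t-t_*\prec N^{-1/2}/\theta_*,\qquad \hat\kappa-\kappa\prec N^{-0.02}\min(\kappa,1-\kappa).
\]
\end{lemma}

\begin{proof}
Take $\ba=\ba_\Sigma$ and $\kappa_k=\sqrt{k/N}$. The function $1/p_1$ is concave, so it lies below its tangent at $\theta_*$. Insert this bound into $E_k=\min_\theta(k/\theta+p_1)$. With $p_1,p_2$ evaluated at $\theta_*$, we get
\[
E_k\ge\frac{(\sqrt k+p_1/\sqrt{p_2})^2}{\theta_*+p_1/p_2}
=N\,\frac{\kappa_k(2-\kappa_k)\kappa(2-\kappa)+(\kappa_k-\kappa)^2}{\theta_*(1-\kappa)(2-\kappa)},
\]
with equality at $k=N\kappa^2$. Hence
\begin{equation}\label{eq:growth}
\frac{E_k}{2\sqrt{Nk}-k}\ge t_*+\frac{(\kappa_k-\kappa)^2}{4\theta_*(1-\kappa)\kappa_k}.
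\end{equation}
At $k=\lceil N\kappa^2\rceil$, the left side is at most $t_*+1/(N\kappa\theta_*)$ by \eqref{eq:basic}.

By Lemma \ref{lem:slope}, replacing $E_k$ by $\|S_k\|$ changes the left side by $O_\prec(N^{-1/2}/\vt_k)$. Here $1/\vt_k\le\max(1,\kappa/\kappa_k)/\theta_*$. For $\kappa_k\le\kappa/2$, this error is much smaller than the last term of \eqref{eq:growth}, so $\hat\kappa>\kappa/2$ w.h.p. We obtain the bound on $\hat t$, together with $(\hat\kappa-\kappa)^2\prec N^{-1/2}(1-\kappa)\hat\kappa$. The lower bounds on $\kappa$ and $1-\kappa$ give the second claim.
\end{proof}

\subsection{The effect of conditioning}

Write $Z=(Z_0,Z_1)$, where $Z_1$ has $n$ columns. Let $\ba^t$ be the vector of eigenvalues of $t\Sigma^{-1}-Z_0Z_0^\top/N$. Suppose that these are positive. Given $Z_0$, the matrix $K(t)=Z_1^\top(t\Sigma^{-1}-Z_0Z_0^\top/N)^{-1}Z_1$ then has the law of $K_n(\ba^t)$. By \eqref{eq:reduce},
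\begin{equation}\label{eq:condF}
F_+(t):=\Pp(T_+\le t\mid Z_0)=\Pp\big(\lambda_n(1+\ba)\le N\big)\big|_{\ba=\ba^t}.
\end{equation}
The following proposition is the main step of the paper. It shows that conditioning multiplies the minimizer $\vt$ by $n/N$, which for our choice of $n$ brings it just above $1$.

\begin{proposition}\label{prop:key}
Under the hypotheses of Theorem \ref{thm:cond}, let $|t-t_*|\le3N^{-0.49}/\theta_*$. Then w.h.p.\ the vector $\ba^t$ is positive and admissible, and
\[
\vt_n(1+\ba^t)=\frac n{N(1-\kappa)}+O(N^{-0.03})\le1+3\delta .
\]
\end{proposition}

\begin{proof}
We have $|t/t_*-1|\le CN^{-0.26}=o(\kappa)$, so \eqref{eq:loc} applies. If $n=N$, then $\kappa\le(2+o(1))\delta$ and $\ba^t=t\ba_\Sigma$. In that case \eqref{eq:loc} gives the claim, with $\theta_{\ba^t}\sim\kappa\ge cN^{-0.23}$. Assume from now on that $n<N$.

Let $\mu$ be the smallest eigenvalue of
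\[
1+t\Sigma^{-1}-ZZ^\top/N=(1+t\Sigma^{-1}-Z_0Z_0^\top/N)-Z_1Z_1^\top/N,
\]
and let $v$ be a corresponding unit eigenvector, chosen as a function of $ZZ^\top$. We compute $|Z^\top v|$ from the left side and $|Z_1^\top v|$ from the right side.

Put $A=1+t\Sigma^{-1}$ and $f(y)=\|Z^\top(A+y)^{-1}Z\|$. Almost surely $A-\mu>0$. The equation $(A-\mu)v=ZZ^\top v/N$ and the minimality of $\mu$ show that $f(-\mu)=N$, with top eigenvector $Z^\top v$. Hence $-N^2/|Z^\top v|^2$ is a subgradient of $f$ at $-\mu$. By \eqref{eq:loc} and Lemma \ref{lem:slope}, $f(0)=N+O(N^{0.51}(1-\kappa))$ w.h.p. The slope estimate of that lemma now gives
\begin{equation}\label{eq:full}
|\mu|\le\frac{CN^{-0.49}}{1-\kappa}\le CN^{-0.03},\qquad
|Z^\top v|^2=\frac N{(1-\kappa)^2}\big(1+O_\prec(N^{-1/4})\big).
\end{equation}

Now condition on $Z_0$. There is a unique $y_0$ such that $1+\ba^t+y_0$ is positive and $E_n(1+\ba^t+y_0)=N$. Let $\vt_0=\vt_n(1+\ba^t+y_0)$. The same argument, applied to this vector and to $Z_1$, gives
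\begin{equation}\label{eq:part}
\mu+y_0\prec\frac{\vt_0}{\sqrt n},\qquad
|Z_1^\top v|^2=\frac{N^2\vt_0^2}n\big(1+O_\prec(n^{-1/4})\big).
\end{equation}

Multiplying $Z$ on the right by an orthogonal matrix preserves its law and does not change $v$. Therefore $Z^\top v/|Z^\top v|$ is uniform on the sphere, and
\[
|Z_1^\top v|^2=\frac nN|Z^\top v|^2\big(1+O_\prec(n^{-1/2})\big).
\]
Comparing \eqref{eq:full} and \eqref{eq:part}, we find that
\[
\vt_0=\frac n{N(1-\kappa)}\big(1+O_\prec(n^{-1/4})\big)=1+\delta'+O_\prec(N^{-0.13}),\qquad |y_0|\le CN^{-0.03}\quad\text{w.h.p.}
\]
All entries of $1+\ba^t+y_0$ exceed $\vt_0$, so $\ba^t$ is positive. By \eqref{eq:basic}, $|\vt_n(1+\ba^t)-\vt_0|\le|y_0|$. Since $\delta\gg N^{-0.03}+n^{-1/4}$, the proposition follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cond}}

Let $\mathcal T_0$ be the set of $t\in(1+N^{-3})^{\mathbb Z}$ with $|t-t_*|\le2N^{-0.49}/\theta_*$. By Lemma \ref{lem:pilot}, w.h.p.\ $\mathcal T\subset\mathcal T_0$, and the extreme points of $\mathcal T$ are $t_*\pm(1+o(1))N^{-0.49}/\theta_*$. The set $\mathcal T_0$ has polynomial size, so Proposition \ref{prop:key} holds simultaneously on it.

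\medskip\noindent{\bf Step 1. The true vector fits.}
Fix $t\in\mathcal T_0$ and condition on $Z_0$. We apply Theorem \ref{thm:local} to $K(t)$ with $\ba=\ba^t$. For $\theta\le\theta_\ba\le3\delta$ we have
\[
p_2\le\frac n{(1+\theta_\ba)^2}\le n,\qquad p_3\le n^{3/2},\qquad s\ge\frac n{2\theta^2}.
\]
Thus $\varepsilon\le C(n^{-1/2}+\delta^3)$, and
\[
|\hat p(\theta)-p_1(\theta)|\prec(n+\theta p_3)^{1/2}n^{-1/4}\le C(n^{-1/12}+\delta^{1/2})(n+p_3)^{1/3}.
\]
Both $\hat p$ and $p_1$ are nondecreasing, and $p_1'\le n$. A grid of mesh $1/n$ therefore makes this bound uniform in $\theta$. Hence w.h.p.\ both $\Fit(\ba^t)$ and $\Fit(\hat\ba)$ are at most $N^{-0.004}$, for all $t\in\mathcal T$.

\medskip\noindent{\bf Step 2. Two vectors that fit give the same law.}
Apply Theorem \ref{thm:edge}(ii) to $1+\ba^t$ and $1+\hat\ba$, ordered by their minimizers. The smaller minimizer lies in $(1+n^{-1/4},1+3\delta]$, and $1/\bar\gamma\le Cn^{-1/3}$. After a shift by $1$, the interval in that theorem is therefore contained in the ranges of both fits. On it, the denominators of both fits are at most $C\bar\gamma$. So the hypothesis holds.

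By \eqref{eq:condF}, $\max_{\mathcal T}|\widehat F-F_+|\to0$ in probability. By Lemma \ref{lem:loc}, $\sup_t|F-F_+|\le\Pp(T\ne T_+\mid Z_0)\to0$ in probability. This proves the first claim.

\medskip\noindent{\bf Step 3. The quantile.}
By Lemma \ref{lem:loc}, $F_+$ tends in probability to $0$ and $1$ at the two ends of $\mathcal T$. It remains to show that its increments between neighbouring points $t<t'$ of $\mathcal T_0$ are uniformly small.

Let $t_0=t_*-3N^{-0.49}/\theta_*$. W.h.p.\ $\ba^{t_0}$ is positive, and then
\[
t\Sigma^{-1}-Z_0Z_0^\top/N\ge(t-t_0)\Sigma^{-1}\ge t\Sigma^{-1}/N .
\]
So passing from $t$ to $t'$ enlarges the matrix on the left by a factor of at most $1+N^{-2}$. Consequently $F_+(t')-F_+(t)$ is at most the conditional probability that $N<\lambda_n(1+\ba^t)\le N+1/N$. This is $o(1)$ by Theorem \ref{thm:edge}(i), since $\gamma\ge n^{1/3}/2$. Hence $F(\hat\rho)\to1-\alpha$. \qed

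\subsection{Proof of Theorem \ref{thm:pred}}

Let $\bar t=E_N(\ba_\Sigma)/N$. We first show that, for every $\Sigma$,
\begin{equation}\label{eq:w}
\hat w=w\big(1+O_\prec(N^{-1/4})\big),\qquad \|\hS\|=\bar t+O_\prec(w/\sqrt N),\qquad w/\bar t\asymp1-\kappa .
\end{equation}
The first two statements follow from Lemma \ref{lem:slope}, because $\partial_kE_k=1/\vt_k$ lies between $w$ and $w\sqrt{N/k}$.

For the third, note that $\bar t/w=1+\vt_Np_1(\vt_N)/N$. Since $\vt_N\ge\theta_*$, this is at least $1+\kappa^2/(1-\kappa)$. If $\kappa\ge1/2$, it is at most $2/(1-\kappa)$, because $\vt_N\le\theta_*/\kappa$ and $E_N\le N/\theta_*+p_1(\theta_*)$. If $\kappa<1/2$, then $r\le2N$ by \eqref{eq:kappa}, and $\vt_Np_1(\vt_N)\le r+\sqrt{rN}$ as in the proof of that bound. This proves \eqref{eq:w}.

Now let $1-\kappa\le N^{-0.45}$, so that $w/\bar t\le CN^{-0.45}$. We have $T_-\le\sigma_1<w$ and $\|\hS\|-w\le T_+\le\|\hS\|$. Hence w.h.p.\ $T=T_+=\bar t(1+O(N^{-0.45}))$. By \eqref{eq:reduce}, $NT=f(1/T)$ with $f(y)=\lambda_N(\ba_\Sigma+y)$. Since $1/T\le N^{-1/4}/w$, Lemma \ref{lem:slope} gives
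\[
T=\|\hS\|-\frac{w^2}T\big(1+O_\prec(N^{-1/4})\big)=\|\hS\|-\frac{w^2}{\bar t}+O_\prec(N^{-0.7}w).
\]
With \eqref{eq:w}, this proves the first claim. The second follows from Theorem \ref{thm:edge}(i), because $\|\hS\|=\bar t+\gamma\xi/N$ and $\gamma\ge N^{1/3}w$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{sec:final}

\subsection{Case $r\le N^{0.55}$}

In this range both edges of $H$ may contribute to $T$. Let $F_\Sigma$ denote the distribution function of $T$ under $\Sigma$.

\begin{proposition}\label{prop:small}
If $r\le N^{0.55}$, then $\sup_t|F_{\hS}(t)-F_\Sigma(t)|\to0$ in probability, and the largest jump of $F_\Sigma$ tends to zero.
\end{proposition}

\begin{proof}
Normalize $\sigma_1=1$, and put $d=\sqrt{r/N}$ and $\ell=d(r+\sqrt N)/N$. By (T4), $T/d$ and $\Delta/d$ are tight. So is $d/T$, by (T1) and the bound
\[
NT^2\ge N|He_1|^2=N(\hS_{11}-1)^2+\hS_{11}\sum_{i\ge2}\sigma_ig_i^2,
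\]
in which the $g_i$ are independent standard Gaussians. For a small constant $c_0$, the event
\[
\mathcal G=\{c_0d\le T\le d/c_0,\ \Delta\le d/c_0\}
\]
therefore has probability close to one. Constants below may depend on $c_0$, which is sent to zero at the end. For every unit vector $v$,
\begin{equation}\label{eq:dev}
(v^\top Hv)^2\le2\Delta^2\,v^\top(\Sigma+\hS)v .
\end{equation}

\medskip\noindent{\bf Step 1. A resolvent bound.}
Let $\zeta=\max(T,c_0d)+d/\sqrt N$, $G_\pm=(\zeta\mp H)^{-1}$ and $A_\pm=\tr(\Sigma+\hS)G_\pm$. We claim that
\begin{equation}\label{eq:res}
\tr H^2G_\pm\le2\Delta^2A_\pm,\qquad\|A_\pm\|_2\le C(r+\sqrt N)/d .
\end{equation}
The first bound is \eqref{eq:dev} in the eigenbasis of $H$.

For the second, drop the subscript and let $J=\pm\tr HG$. Apply $\E\mathcal D(V)=0$ to $V=\Sigma^{1/2}G\Sigma^{1/2}Z$. This gives
\[
N\E J=\E\big[\tr\Sigma G\,\tr\hS G+\tr\Sigma G\hS G\mp2\tr(\Pi\Sigma G^2\hS)\big],
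\]
where $\Pi$, the gradient of $\zeta$ with respect to $H$, has trace norm at most one. The middle trace is nonnegative, $\|G\|\le\sqrt N/d$, and $A^2=J^2+4\tr\Sigma G\,\tr\hS G$. Hence
\[
\E A^2\le\E J^2+4N\E|J|+CN/d^2 .
\]
From $\zeta J=\pm\tr H+\tr H^2G$ we get $|J|\le C(|\tr H|+\Delta^2A)/d$. Here $\|\tr H\|_2\le Cd$ and $\|\Delta^2\|_2\le Cd^2$. By (T4), $C\Delta^2/d\le1/2$ outside an event of probability $e^{-c\sqrt N}$, and the moments of $A$ are at most polynomial in $N$. Therefore
\[
\E A^2\le\tfrac12\E A^2+CNd\,\|A\|_2+CN/d^2,
\]
which proves \eqref{eq:res}.

\medskip\noindent{\bf Step 2. A coupling.}
Let $\tilde Z$ be an independent copy of $Z$, and regard $\Sigma^{1/2}\tilde Z$ as the observed data. Given $\tilde Z$, the vectors $\tilde Z^\top\bx_j/\sqrt N$ have covariance $\tilde Z^\top\Sigma\tilde Z/N$. Its nonzero eigenvalues are those of the observed sample covariance matrix. So $T^*=\|\tilde Z^\top H\tilde Z\|/N$ has the bootstrap law given $\tilde Z$, while $T$ has law $F_\Sigma$ and is independent of $\tilde Z$. We show that
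\begin{equation}\label{eq:couple}
T^*-T=O_P(\ell).
\end{equation}
Condition on $H$, and let $h_k$ be its eigenvalues, with $|h_1|=T$. Note that $|\tr H|+\|H\|_F=O_P(d\sqrt r)$.

For the lower bound, let $v$ be a unit eigenvector for $h_1$. Evaluate the quadratic form of $\tilde Z^\top H\tilde Z$ at $\tilde Z^\top v/|\tilde Z^\top v|$. The result is $h_1|\tilde Z^\top v|^2+\sum_{k\ge2}h_kg_k^2=Nh_1+O_P(d\sqrt N)$.

For the upper bound, maximize $\pm x^\top Hx$ subject to $x=\tilde Zv$ and $|v|=1$. Introduce a multiplier $y$ for the first constraint, and apply (T3) with $|x|\le R_1$ and $|y|\le R_2$. Let $R_2\to\infty$ and then $R_1\to\infty$. This shows that the upper tail of $\lambda_{\max}(\pm\tilde Z^\top H\tilde Z)$ is at most twice that of
\[
\max\{\pm x^\top Hx:|x-g|\le|g'|\}\le\zeta\big(|g'|^2\pm g^\top HG_\pm g\big)
=\zeta|g'|^2\pm g^\top Hg+g^\top H^2G_\pm g,
\]
where $g\in\R^M$ and $g'\in\R^N$. The inequality comes from maximizing $\pm x^\top Hx-\zeta|x-g|^2$ over all $x$. On $\mathcal G$, the right side is $NT+O_P(N\ell)$ by \eqref{eq:res}. This proves \eqref{eq:couple}.

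The proposition will follow once we show that $\Pp(T\in I,\mathcal G)\to0$ for all intervals $I=(t,t+L\ell]$ with $L$ fixed. We may assume $c_0d/2\le t\le d/c_0$. On $\mathcal G$, \eqref{eq:dev} and $T=o(1)$ give, for unit $v$,
\begin{equation}\label{eq:mass}
|v^\top Hv|\ge t\quad\Longrightarrow\quad v^\top\Sigma v\ge c\ \text{ and }\ v^\top\hS v\ge c .
\end{equation}

\medskip\noindent{\bf Step 3. The upper edge.}
If $T_+\in I$ and $\mathcal G$ holds, then \eqref{eq:mass} gives $H\le t+CL\ell\,\Sigma$. By \eqref{eq:reduce},
\[
N<\lambda_N(1+t\ba_\Sigma)\le N+CLN\ell .
\]
Here $N\ell\le2N^{0.325}$, whereas $\gamma\ge N^{1/3}/2$ because $\vt\le1+t$. By Theorem \ref{thm:edge}(i), this event has probability $o(1)$.

\medskip\noindent{\bf Step 4. The lower edge.}
By Lemma \ref{lem:loc}, we may assume $r=O(\sqrt N)$. Let $B=H/\E T$ and $V=\Sigma^{1/2}B^{2j}\Sigma^{1/2}Z$, where $j\ge0$. The derivative of $H$ in the direction $V$ is $\Sigma B^{2j}\hS+\hS B^{2j}\Sigma$. In the eigenbasis of $H$, the off-diagonal entries of $\Sigma$ and $\hS$ agree. Thus, for a bottom unit eigenvector $v$ of $H$,
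\[
-\langle\nabla T_-,V\rangle\ge2(T_-/\E T)^{2j}(v^\top\Sigma v)(v^\top\hS v)\ge0 .
\]
Apply (T2) to the function $f=|I\cap[T_-,\infty)|$ and use \eqref{eq:mass}. This yields
\begin{equation}\label{eq:wegner}
\E\big[(T/\E T)^{2j};\ T=T_-\in I,\ \mathcal G\big]\le CL\ell\,\|\mathcal D(V)\|_2 .
\end{equation}
If $r=o(\sqrt N)$, take $j=0$. Then $\mathcal D(V)=N\tr H$, and the right side is $O(r/\sqrt N)=o(1)$.

Suppose finally that $r\asymp\sqrt N$. By (T4), the event $\mathcal H=\{|T/\E T-1|\le N^{-1/10}\}$ holds w.h.p. On it $\zeta/\E T\to1$, provided $c_0$ is small. The numbers $m_a=r^{-1}\tr(\Sigma+\hS)(H/\zeta)^{2a}$ decrease in $a$. Their sum is
\[
\bar m=\sum_{a\ge0}m_a=\frac{\zeta(A_++A_-)}{2r}\ge1,
\]
and $\E[\bar m^2;\mathcal H]\le C$ by \eqref{eq:res}.

Fix $j\ge1$ and work on $\mathcal H$, with $N$ large. The norm of $V$ is at most $C(r/d)\sqrt{m_j}$. The same bound holds for the Frobenius norm of the part of $\nabla V$ in which the last factor $Z$ is differentiated. The remaining parts are indexed by $a+b=2j-1$. With $B_a=\Sigma^{1/2}B^a\Sigma^{1/2}$, they are the linear maps
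\[
\dot Z\mapsto\frac{B_a\dot Z\,(Z^\top B_bZ)}{N\,\E T},\qquad
\dot Z\mapsto\frac{(B_aZ)\,\dot Z^\top(B_bZ)}{N\,\E T}.
\]
Each has Frobenius norm at most $C(r/d)\sqrt{m_am_b}$. Moreover $\sum_{a+b=2j-1}\sqrt{m_am_b}\le2\sqrt{jm_j\bar m}$, by monotonicity and Cauchy--Schwarz. The complement of $\mathcal H$ is negligible, since all moments involved are at most polynomial in $N$. By (T2),
\[
\|\mathcal D(V)\|_2^2\le C(r/d)^2\big(j\,\E[m_j\bar m;\mathcal H]+o(1)\big),
\]
with $C$ independent of $j$.

Since $\sum_j\E[m_j\bar m;\mathcal H]\le C$, for every $j_0\ge2$ there is $1\le j\le j_0$ with $j\,\E[m_j\bar m;\mathcal H]\le C/\log j_0$. As $\ell r/d=O(1)$, \eqref{eq:wegner} gives
\[
\limsup_N\Pp(T=T_-\in I,\mathcal G)\le CL/\sqrt{\log j_0}.
\]
Letting $j_0\to\infty$ completes the proof.
\end{proof}

\subsection{The general case}

{\bf Step 1. The choice of rule.}
With probability tending to one, $\tr\hS\asymp\tr\Sigma$ and $\|\hS\|\asymp\sigma_1(1+r/N)$. For the norm, the upper bound is (T4) and the lower bound is $\|\hS\|\ge\max(\hS_{11},\tr\hS/N)$. So $r(\hS)\asymp\min(r,N)$. By \eqref{eq:w}, also $\hat w/\|\hS\|\asymp1-\kappa$.

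The exponent $\chi$ has a bounded density. Hence, with probability tending to one, the same rule is selected if these two statistics are replaced by $r$ and $1-\kappa$. After this replacement the choice depends only on $U_1$, and we condition on $U_1$. It therefore suffices to prove \eqref{eq:cover} and \eqref{eq:size} in three situations: for Rule I when $r\le N^{0.55}$, for Rule II under the hypotheses of Theorem \ref{thm:cond}, and for Rule III under that of Theorem \ref{thm:pred}.

\medskip\noindent{\bf Step 2. Rules I and II.}
Suppose that $F$ is the conditional distribution function of $T$ given some $\sigma$-field, and that $|F(\hat\rho)-(1-\alpha)|\le\eta$ outside an event of probability $\eta$. Off that event:
\begin{itemize}
\item $T\le\hat\rho$ implies $F(T)\le1-\alpha+\eta$, which has probability at most $1-\alpha+\eta$;
\item $T>\hat\rho$ implies $F(T-)\ge1-\alpha-\eta$, which has probability at most $\alpha+\eta$;
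\item $\hat\rho>t$ implies $1-F(t)\ge\alpha-\eta$, which has probability at most $\Pp(T>t)/(\alpha-\eta)$.
\end{itemize}
So both conclusions follow once $F(\hat\rho)\to1-\alpha$ in probability. For Rule I this is Proposition \ref{prop:small}, with the trivial $\sigma$-field.

For Rule II, Lemma \ref{lem:pilot} gives $(1-\hat\kappa)/(1-\kappa)=1+o_P(\delta)$. Since $U_2$ is uniform, replacing $\hat\kappa$ by $\kappa$ in the definition of $n$ changes the joint law of the data and $n$ by $o(1)$ in total variation. After this replacement we condition on $U_2$ and apply Theorem \ref{thm:cond}.

\medskip\noindent{\bf Step 3. Rule III.}
By Theorem \ref{thm:pred} and \eqref{eq:w},
\[
\hat\rho-T=N^{-0.68}w\,(U_2-\alpha+o_P(1)).
\]
This gives \eqref{eq:cover}. Since $N^{-0.68}=o(N^{-2/3})$, the second part of Theorem \ref{thm:pred} gives $\Pp(\hat\rho>t)\le\Pp(T>t)+o(1)$ uniformly in $t$. This implies \eqref{eq:size}. \qed

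\section{Application to the spiked covariance model}\label{sec:app}

We first explain why Theorem \ref{thm:main} cannot be obtained by estimating $F_\Sigma$. Let $M=N$ and $\Sigma(s)=\operatorname{diag}(1+s,1,\dots,1)$. By \cite[Theorem 1.3]{Han}, locally uniformly in $s>2$,
\[
\E T=\Psi(s)+O(N^{-1/2}),\qquad \Psi(s)=\frac{s+1}{\sqrt{1+4s}}\Big(2+\frac{1+\sqrt{1+4s}}{2s}\Big).
\]
Fix $s>2$ with $\Psi'(s)>0$, and let $s'=s+L/\sqrt N$. By (T4), if $L$ is a large constant, then $F_{\Sigma(s)}$ and $F_{\Sigma(s')}$ are at distance at least $1/2$ in the supremum norm for all large $N$. The laws of the two samples are mutually contiguous. An estimator of $F_\Sigma$ that is consistent under one of them is therefore inconsistent under the other.

Theorem \ref{thm:cond} applies to both populations. More generally, it applies whenever $r\asymp N$, for spikes of any multiplicity and with arbitrarily small gaps.

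Finally, the event $T\le\hat\rho$ says that
\[
v^\top\hS v-\hat\rho\le v^\top\Sigma v\le v^\top\hS v+\hat\rho\qquad\text{for all unit vectors }v .
\]
Theorem \ref{thm:main} thus gives intervals with asymptotically exact simultaneous coverage for the variances in all directions. These include directions chosen from the data, such as the sample principal components. By Weyl's inequality, the same radius gives conservative simultaneous intervals for all population eigenvalues. The separation condition used for spike estimation in \cite{BD,JLXZZ} is not needed for either statement.

\end{document}
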